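# Best of Both Worlds for Bandits and Semi-Bandits with Arm-Dependent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing best-of-both-worlds algorithms for delayed bandits require all arms to share the same delay. We remove this requirement, for multi-armed bandits and for combinatorial semi-bandits. Delays may be unknown, infinite, and correlated with the losses. With stochastic losses and $K$ arms, our algorithm has regret $O\big(\sum_i \ln(KT)/\Delta_i+\bar d\ln(2+\bar d)\big)$, where $\bar d$ is a trimmed mean delay of the optimal arm and the delays of the other arms are unrestricted. With adversarial losses, the same algorithm is minimax optimal up to logarithmic factors and pays only for the delays of the comparator. We prove that this adversarial guarantee makes the factor $\ln\bar d$ necessary. The algorithm splits each arm into pseudo-arms that buy probability at a common price, which lets us analyse each arm's delays separately.

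## 1 INTRODUCTION

A router that sends a packet along a path hears from each link at a different time, and a congested link is both costly and slow to report. The router does not know whether traffic is stationary. It would like logarithmic regret if it is, and square-root regret if it is not. In neither case should a link off the best path be able to hurt the router by staying silent. We show that one algorithm can meet all of these requirements.

There are $K\ge2$ arms, a known horizon $T\ge2$, and a set $\mathcal A\subseteq\{0,1\}^K$ of at least two actions. We identify actions with sets of arms. Each action has at most $m\le K$ arms, and each arm belongs to some action. Multi-armed bandits are the case where the actions are the singletons.

In round $t$ the learner draws $A_t\in\mathcal A$ and suffers $\langle A_t,\ell_t\rangle$, where $\ell_t\in[0,1]^K$. For each $i\in A_t$, the report $(t,i,\ell_t(i))$ arrives at the end of round $t+d_t(i)$, where $d_t(i)\in\{0,1,\dots,\infty\}$. Nothing else is observed. The regret against $A\in\mathcal A$ is
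$$\mathcal R_T(A)=\mathbb E\sum_{t=1}^T\langle A_t-A,\ell_t\rangle .$$
Let $\mathcal F_t$ be generated by all losses, delays and draws of the learner up to round $t$. Given $\mathcal F_{t-1}$, the pair $(\ell_t,d_t)$ is independent of the learner's draws in round $t$. We write $r_t=\mathbf 1-\ell_t$ for the rewards and $L=10\ln(KT)$. The notation $O(\cdot)$ hides only absolute constants.

In the *adversarial setting*, losses and delays are arbitrary deterministic sequences. We measure the delays of arm $i$ by
$$\mathcal D(i)=\min_{Q\subseteq[T]}\Big\{|Q|+\sqrt{L\textstyle\sum_{t\notin Q}d_t(i)}\Big\}.$$

In the *stochastic setting*, $\mathbb E[r_t\mid\mathcal F_{t-1}]=\mu$ for a fixed vector $\mu$, and the optimal action $A^\star$ is unique. Delays may depend on the current losses and on the whole past. Let $\Delta(A)=\langle A-A^\star,\mathbf 1-\mu\rangle$, $\Delta_{\min}=\min_{A\ne A^\star}\Delta(A)$, and $\Delta_i=\min_{A\ni i}\Delta(A)$ for $i\notin A^\star$.

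Here we use two measures of delay. Let $G_i(k)\in[0,1]$ be constants with $\mathbb P(d_t(i)\ge k\mid\mathcal F_{t-1})\le G_i(k)$ for all $t$. The *trimmed mean delay* is
$$\bar d(i)=\sum_{k=1}^T\big(G_i(k)-\varepsilon\big)_+,\qquad \varepsilon=\frac{\Delta_{\min}}{20m}.$$
For i.i.d. rounds, $\bar d(i)$ is at most the mean delay and at most its $(1-\varepsilon)$-quantile. The second measure is any almost sure bound $\rho(i)\le T$ on $\max_{t\le T}|\{s<t:s+d_s(i)\ge t\}|$, the number of missing losses.

**Related Works.** Van der Hoeven and Cesa-Bianchi (2022) introduced nonstochastic bandits with arm-dependent delays. They split arms into pseudo-arms along a geometric grid, combine a log barrier with an entropy, and charge each arm for its own delays. Their bound then depends on the comparator's delays, apart from an additive term in a known bound on the missing losses of all arms. It also requires the learner to observe how many losses are missing. They do not consider stochastic losses.

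Best-of-both-worlds bounds with delays are due to Masoudian et al. (2022, 2024) and Schlisselberg et al. (2025b). All three concern multi-armed bandits with a delay common to the arms and, in the stochastic setting, independent of the losses. To our knowledge the arm-dependent case has remained open. We believe the question was first raised in the proceedings version of Masoudian et al. (2022). For adversarial semi-bandits with a common delay $d$, van der Hoeven et al. (2023) show that the minimax rate is $\sqrt{mKT}+m\sqrt{dT}$ up to logarithms, for large $T$ and $m\le K/2$.

For purely stochastic bandits with loss-dependent delays, Lancewicki et al. (2021) pay for a delay quantile of the optimal arm and one of the slowest suboptimal arm. Han (2026) removes the former, whereas we remove the latter. A bound involving only the optimal arm was known when the delay is proportional to the loss (Schlisselberg et al., 2025a). Schlisselberg et al. (2026) show that such a bound is impossible for linear bandits.

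**Contributions.** We give an algorithm that knows neither the setting nor anything about the delays. In the adversarial setting it satisfies, for every $A\in\mathcal A$,
$$\mathcal R_T(A)=O\Big(\sqrt{mKTL}+KL^3+\sum_{i\in A}\mathcal D(i)\Big),\tag{1}$$
and in the stochastic setting it satisfies
$$\mathcal R_T(A^\star)=O\Big(\sum_{i\notin A^\star}\frac{mL}{\Delta_i}+\sum_{i\in A^\star}(1+\bar d(i))\ln(2+\bar d(i))\Big).\tag{2}$$
For $K\le T$, the first sum in (2) is the optimal rate without delays (Kveton et al., 2015). We know of no earlier bound of the form (2) for general loss-dependent delays, even for purely stochastic algorithms. We also show that (1) forces the logarithm in the second sum.

A few very long delays at fixed times can make $\bar d$ large. For such sequences, changing one parameter of the algorithm replaces the second sum in (2) by $L^2\sum_{i\in A^\star}\rho(i)$, at the cost of an additive $O(KL^4)$ in both bounds. In the special case of common, loss-independent delays, the stochastic delay term of Schlisselberg et al. (2025b) remains smaller, by logarithms and a factor of the average gap.

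Our starting point is the idea of van der Hoeven and Cesa-Bianchi (2022) that pseudo-arms should pay for their own delays. We implement it with prices in place of loss corrections. This allows pseudo-arms that follow a regularized leader to run next to pseudo-arms that follow a confidence bound. Adding up learners that each lose little is inspired by Cutkosky (2019), and budget accounting for delayed feedback appears in Huang et al. (2023).

Section 2 presents the algorithm. Sections 3 and 4 analyse the two settings, and Section 5 lists open questions.

## 2 ALGORITHM

Let $\nu=1/(KT)$. Let $\bar w$ be the average of $K$ actions, the $i$-th of which contains arm $i$. The learner chooses its marginals in
$$\mathcal W=(1-1/T)\operatorname{conv}(\mathcal A)+\bar w/T\subseteq[\nu,1]^K .$$
Each arm has one *regularized pseudo-arm* and several pseudo-arms called *bidders*. In round $t$ they all pay the same price $\lambda_t(i)\ge0$ per unit of probability. Each pull of the arm is assigned to at most one of them. We drop the index $i$ when discussing a single arm.

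**The regularized pseudo-arm.** Its state is $(Z,\alpha,\beta)$, initially $(0,4,1)$. For $x\ge\nu$, define
$$\psi_{\alpha,\beta}(x)=\alpha(x-1-\ln x)+\beta\big(x\ln(x/\nu)-x+\nu\big),$$
$$\phi_{\alpha,\beta}(Z)=\arg\max_{x\ge\nu}\{xZ-\psi_{\alpha,\beta}(x)\}.$$
Both terms of $\psi$ are nonnegative. Since $\psi'_{\alpha,\beta}(x)=\alpha(1-1/x)+\beta\ln(x/\nu)$, the map $\phi$ is continuous, nondecreasing in $Z$, and nonincreasing in $\beta$.

The pseudo-arm keeps an importance weight $\omega_s$ for each of its unreported pulls. When the report of round $s$ arrives, it sets $x=\phi_{\alpha,\beta}(Z)$, computes the *credit* $g=r_s\omega_s$, and deletes $\omega_s$. It then moves to the state
$$Z'=Z+g,\qquad \alpha'=\sqrt{\alpha^2+xg/L},\qquad \beta'=\beta+\frac1L\sum_{s'}\Big(\omega_{s'}-\frac1{x'}\Big)_+,\tag{3}$$
where $x'=\phi_{\alpha',\beta'}(Z')$ and the sum is over the remaining weights. The right-hand side of the last equation is continuous and nonincreasing in $\beta'$, so there is a unique solution $\beta'\ge\beta$. Finally, each remaining weight is truncated to $\min\{\omega_{s'},1/x'\}$.

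The truncation is a variant of the delay-adapted estimator of Jin et al. (2022). The tuning of $\beta$ follows the principle of AdaHedge (de Rooij et al., 2014).

**The bidders.** Let $\Gamma=\{2^{-j}:0\le j\le\lceil\log_2(8T)\rceil\}$. There is one bidder $c=(\gamma,\kappa)$ for each rate $\gamma\in\Gamma$ and margin $\kappa\in\Gamma$, so $M=|\Gamma|^2=O(L^2)$ in total. Let $\xi_t^c$ indicate that a pull is assigned to $c$ in round $t$, and let $\xi_t=\sum_c\xi^c_t$. The number of pulls, the reward received, and the pending pulls are
$$n_t=\sum_{s<t}\xi_s,\qquad V_t=\sum_{s<t}\xi_sr_s\mathbb 1[s+d_s<t],\qquad P^c_t=\sum_{s<t}\xi^c_s\mathbb 1[s+d_s\ge t],$$
with $P_t=\sum_cP_t^c$.

A parameter $\theta\in\{0,1\}$ stands in for missing rewards, as in the pessimistic and optimistic estimators of Lancewicki et al. (2021). With $a=1+\theta L$, the arm's *index* and the bidder's *allowance* are
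$$U_t=\min\Big\{1,\frac{V_t+\theta P_t}{n_t}+4\sqrt{\frac L{n_t}}\Big\},\qquad F^c_t=6L+\frac1a\sum_{s<t}\xi_s^c(U_s-\lambda_s),$$
where $U_t=1$ if $n_t=0$. The bidder's cap is $b^c_t=\gamma F_t^c$ if both of the following tests hold, and $b_t^c=0$ otherwise:
$$P^c_t\le F^c_t,\tag{4}$$
$$\sum_{s<t}\xi_s\lambda_s-V_t\le11\sqrt{Ln_t}+8aML.\tag{5}$$
A bidder thus earns the right to have many pulls pending by first buying below its index.

> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. Let $(w_t,x_t,y_t)$ maximize
> $$\sum_{i=1}^K\Big(x(i)Z(i)-\psi_{\alpha(i),\beta(i)}(x(i))+\sum_{c=(\gamma,\kappa)}y^c(i)\big(U_t(i)-\kappa\big)-w(i)\Big)$$
> over $w\in\mathcal W$, $x(i)\ge\nu$ and $0\le y^c(i)\le b_t^c(i)$, subject to $x(i)+\sum_cy^c(i)\le w(i)$ for all $i$. Let $\lambda_t\ge0$ be Lagrange multipliers for these last constraints.
> 2. Play a random $A_t\in\mathcal A$ with mean $w_t$.
> 3. For each $i\in A_t$, assign the pull to the regularized pseudo-arm with probability $x_t(i)/w_t(i)$, to bidder $c$ with probability $y^c_t(i)/w_t(i)$, and otherwise to nobody.
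> 4. For each arm, set $Z\leftarrow Z-\lambda_t$. If the regularized pseudo-arm got the pull, create $\omega_t=1/x_t$. Then process its arriving reports one at a time using (3).

The program in step 1 has a smooth concave objective and a nonempty compact polyhedral domain, so multipliers exist. The solution also maximizes the Lagrangian, which separates over the variables. This gives four properties.

- **(P1)** $w_t$ maximizes $\langle w,\lambda_t-\mathbf 1\rangle$ over $\mathcal W$.
- **(P2)** $x_t=\phi_{\alpha,\beta}(Z-\lambda_t)$.
- **(P3)** If $y_t^c>0$ then $\lambda_t\le U_t-\kappa$. If $\lambda_t<U_t-\kappa$ then $y_t^c=b_t^c$.
- **(P4)** If $x_t+\sum_cy_t^c<w_t$ then $\lambda_t=0$.

Fix a comparator $A$ and let $u=(1-1/T)A+\bar w/T\in\mathcal W$. For each arm, let $N$ be its expected number of pulls, and define
$$R^{\rm reg}=\mathbb E\sum_t(u-x_t)(r_t-\lambda_t),\qquad R^{\rm bid}=\mathbb E\sum_t\xi_t(\lambda_t-r_t).$$
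Let $C$ be the sum of the arm's credits. Let $S$, the *drift*, be the total amount removed from its weights by truncation. The next two lemmas hold in both settings and are proved in Appendix A.

**Lemma 1.** $\mathcal R_T(A)\le m+\sum_{i=1}^K\big(R^{\rm reg}(i)+R^{\rm bid}(i)\big)$.

**Lemma 2.** *An arm outside $A$ satisfies $R^{\rm reg}\le9\sqrt{LN}+37L$. An arm in $A$ satisfies*
$$R^{\rm reg}\le9\sqrt{LN}+37L+\mathbb E[S]+u\,\mathbb E\Big[\sum_tr_t-C\Big].$$

No delay appears in the bound for arms outside $A$.

## 3 ADVERSARIAL SETTING

The drift of an arm is controlled by that arm's delays alone. The following lemma is proved in Appendix B.

**Lemma 3.** *In the adversarial setting, every arm satisfies $\mathbb E[S]\le5(\mathcal D+L)$ and $\mathbb E[\sum_tr_t-C]\le7(\mathcal D+L)$.*

**Theorem 1.** *In the adversarial setting, for $\theta\in\{0,1\}$ and every $A\in\mathcal A$,*
$$\mathcal R_T(A)=O\Big(\sqrt{mKTL}+KL^{3+\theta}+\sum_{i\in A}\mathcal D(i)\Big).$$

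*Proof.* Fix an arm and consider the last round $t$ with $\xi_t=1$, if there is one. Test (5) held in that round, and $\lambda_t\le1$ by (P3). Since $V_t\le\sum_{s<t}\xi_sr_s$,
$$\sum_{s=1}^T\xi_s(\lambda_s-r_s)\le11\sqrt{Ln_{T+1}}+8aML+1 .$$
Jensen's inequality gives $R^{\rm bid}\le11\sqrt{LN}+O(L^{3+\theta})$. Combine this with Lemmas 1–3, and use $\sum_i\sqrt{N(i)}\le\sqrt{mKT}$. ∎

The minimum over $Q$ in $\mathcal D$ is the form of bound obtained by skipping (Thune et al., 2019; Zimmert and Seldin, 2020). Here no report is skipped explicitly.

## 4 STOCHASTIC SETTING

### 4.1 Upper Bound

We show that no arm pays much more than its mean, and that an arm with short delays keeps its price from falling much below its mean. Both lemmas are proved in Appendix C.

**Lemma 4.** *In the stochastic setting, every arm satisfies $R^{\rm bid}\le10\sqrt{LN}+2+8\theta aML$.*

**Lemma 5.** *In the stochastic setting, every arm satisfies*
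$$X:=\mathbb E\sum_t(\mu-10\varepsilon-\lambda_t)_+=\begin{cases}O\big((1+\bar d)\ln(2+\bar d)\big)&\text{if }\theta=0,\\ O\big(L^2(1+\rho)\big)&\text{if }\theta=1.\end{cases}$$

**Theorem 2.** *In the stochastic setting, Algorithm 1 with $\theta=0$ satisfies (2). With $\theta=1$ it satisfies*
$$\mathcal R_T(A^\star)=O\Big(\sum_{i\notin A^\star}\frac{mL}{\Delta_i}+KL^4+L^2\sum_{i\in A^\star}\rho(i)\Big).$$

*Proof.* We use a self-bounding argument, as in Wei and Luo (2018) and Zimmert and Seldin (2021). Take $A=A^\star$ and write $\mathcal R=\mathcal R_T(A^\star)=\mathbb E\sum_t\Delta(A_t)$. Inequality (6) in the proof of Lemma 1 gives $\mathcal R\le m+\sum_iR(i)$, where
$$R(i)=\mathbb E\sum_t\big(u(i)-w_t(i)\big)\big(\mu(i)-\lambda_t(i)\big)\le R^{\rm reg}(i)+R^{\rm bid}(i).$$

Let $i\in A^\star$. Then $u(i)=\max_{w\in\mathcal W}w(i)$, so $0\le u(i)-w_t(i)\le1-w_t(i)$. Hence
$$R(i)\le10\varepsilon\sum_t\mathbb P(i\notin A_t)+X(i)\le\frac{10\varepsilon\,\mathcal R}{\Delta_{\min}}+X(i)=\frac{\mathcal R}{2m}+X(i).$$

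Let $i\notin A^\star$. Lemmas 2 and 4, the AM–GM inequality and $\Delta_i\le m$ give
$$R(i)\le19\sqrt{LN(i)}+O(L+\theta L^4)\le\frac{\Delta_iN(i)}{4m}+O\Big(\frac{mL}{\Delta_i}+\theta L^4\Big).$$

Since $\sum_{i\in A_t\setminus A^\star}\Delta_i\le m\Delta(A_t)$, we have $\sum_{i\notin A^\star}\Delta_iN(i)\le m\mathcal R$. Summing over the arms,
$$\mathcal R\le\tfrac34\mathcal R+m+\sum_{i\in A^\star}X(i)+O\Big(\sum_{i\notin A^\star}\frac{mL}{\Delta_i}+\theta KL^4\Big).$$
Rearrange and apply Lemma 5. The term $m\le K$ is absorbed because every arm contributes at least a constant to the claimed bounds. ∎

### 4.2 Lower Bound

With a common delay $d$, a best-of-both-worlds algorithm need only pay $O(d)$ in the stochastic setting (Schlisselberg et al., 2025b). An algorithm that pays only for the comparator's delays in the adversarial setting cannot achieve this.

**Theorem 3.** *Consider two-armed bandits. Suppose an algorithm has regret at most $B\ge1$ on every adversarial instance in which arm 2 is a best arm and has no delay. Let $d\ge B$ be an integer with $2d\log_2d\le T$. Then there is a stochastic instance with gap $1/2$ and delays at most $d$ on which its regret is at least $\frac d2\big(\log_2(d/B)-3\big)$.*

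*Proof.* In the stochastic instance, arm 1 always has loss $0$ and delay $d$, and arm 2 always has loss $1/2$ and delay $0$. Divide time into blocks of length $d$. Let $p_j$ be the expected number of pulls of arm 1 in the first $j$ blocks, and let $k=\lfloor\log_2(d/B)\rfloor$.

For $1\le j\le k$, change the loss of arm 1 to $1$ from block $j$ onwards. Arm 2 is then a best arm, because $kd\le T/2$. No changed loss is reported before block $j$ ends, so the first $j$ blocks are played as before. Later rounds add nonnegative regret against arm 2. Therefore
$$\tfrac12(p_j-p_{j-1})-\tfrac12p_{j-1}\le B .$$
By induction, $p_k\le2B(2^k-1)\le2d$. The regret on the stochastic instance is thus at least $(kd-2d)/2$. ∎

Bound (1) gives $B=O(\sqrt{T\ln T})$. Taking $d=\lceil T^{3/4}\rceil$ yields stochastic regret $\Omega(d\ln d)$. So no algorithm satisfying (1) can replace the delay term in (2) by $o(\bar d\ln\bar d)$.

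## 5 FUTURE WORK

The two stochastic bounds in Theorem 2 use different values of $\theta$. We do not know whether one algorithm attains both, or whether the term $KL^4$ can be removed. It would also be useful to drop the uniqueness of the optimal action, and to obtain a first-order version of (1) together with (2).

### References

- A. Cutkosky. Combining online learning guarantees. COLT, 2019.
- Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.
- D. van der Hoeven and N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. AISTATS, 2022.
- D. van der Hoeven, L. Zierahn, T. Lancewicki, A. Rosenberg, and N. Cesa-Bianchi. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. COLT, 2023.
- J. Huang, Y. Dai, and L. Huang. Banker online mirror descent: a universal approach for delayed online bandit learning. ICML, 2023.
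- T. Jin, T. Lancewicki, H. Luo, Y. Mansour, and A. Rosenberg. Near-optimal regret for adversarial MDP with delayed bandit feedback. NeurIPS, 2022.
- B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
- T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.
- S. Masoudian, J. Zimmert, and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. NeurIPS, 2022.
- S. Masoudian, J. Zimmert, and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback with robustness to excessive delays. NeurIPS, 2024.
- S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.
- O. Schlisselberg, I. Cohen, T. Lancewicki, and Y. Mansour. Delay as payoff in MAB. AAAI, 2025a.
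- O. Schlisselberg, T. Lancewicki, P. Auer, and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025b.
- O. Schlisselberg, M. Zhang, and Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
- T. Thune, N. Cesa-Bianchi, and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. NeurIPS, 2019.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. AISTATS, 2020.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

## A DETAILS OF SECTION 2

Let $\zeta_t$ indicate that the regularized pseudo-arm gets a pull in round $t$. The variables $w_t,x_t,y_t,\lambda_t$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the indicators $\zeta_t$ and $\xi_t^c$ have means $x_t$ and $y^c_t$, and they are independent of $(\ell_t,d_t)$.

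If $\lambda_t$ exceeds a constant depending on $K$ and $T$, then (P2)–(P4) force $w_t=x_t=\nu\le u$. The variables whose expectations we take are therefore bounded above.

*Proof of Lemma 1.* We have $\langle u-A,\ell_t\rangle\le m/T$. By (P1),
$$\langle w_t-u,\ell_t\rangle=\langle u-w_t,r_t-\lambda_t\rangle+\langle u-w_t,\lambda_t-\mathbf 1\rangle\le\langle u-w_t,r_t-\lambda_t\rangle .$$
Therefore
$$\mathcal R_T(A)\le m+\sum_{i=1}^K\mathbb E\sum_t\big(u(i)-w_t(i)\big)\big(r_t(i)-\lambda_t(i)\big).\tag{6}$$
For each arm, write $w_t=x_t+\sum_cy_t^c+z_t$ with $z_t\ge0$. Property (P4) gives $z_t(\lambda_t-r_t)\le0$. The bidders contribute $\mathbb E\sum_{t,c}y_t^c(\lambda_t-r_t)=R^{\rm bid}$. So the arm's term in (6) is at most $R^{\rm reg}+R^{\rm bid}$. ∎

*Proof of Lemma 2.* At all times, each weight satisfies $\omega_s\le\min\{1/x_s,1/x\}$, where $x=\phi_{\alpha,\beta}(Z)$ is the current value. Indeed, this holds at creation by (P2), subtracting a price cannot increase $x$, and truncation restores it after each report. In particular, $xg\le r_s\le1$ in (3).

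*Stability.* Consider a report with $x'>x$. Then $x'>\nu$, and the optimality conditions give
$$\psi'_{\alpha',\beta'}(x')=Z+g\le\psi'_{\alpha,\beta}(x)+g.$$
Since $\beta'\ge\beta$ and $0\le\alpha'-\alpha\le xg$, we also have
$$\psi'_{\alpha,\beta}(x)-\psi'_{\alpha',\beta'}(x)\le(\alpha'-\alpha)/x\le g.$$
Combining the two,
$$\alpha'\Big(\frac1x-\frac1{x'}\Big)+\beta'\ln\frac{x'}x\le2g.\tag{7}$$
Both terms on the left are positive. Thus $1-x/x'\le2/\alpha'\le1/2$, which implies $x'\le x(1+4/\alpha')$. This last bound is trivial when $x'\le x$. Using $xg=L(\alpha'^2-\alpha^2)\le2L\alpha'(\alpha'-\alpha)$, every report satisfies
$$x'g\le r_s+8L(\alpha'-\alpha).\tag{8}$$

*Potential.* Let $\Phi=\max_{x\ge\nu}\{xZ-\psi_{\alpha,\beta}(x)\}$, which is initially at most $0$. Subtracting $\lambda_t$ from $Z$ lowers $\Phi$ by at least $x_t\lambda_t$, because $x_t$ is the new maximizer. A report raises $\Phi$ by at most $x'g$, because $x'$ is the new maximizer and $\psi$ does not decrease. By (8), the final state satisfies, for every $v\in[\nu,1]$,
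$$v\Big(C-\sum_t\lambda_t\Big)-\psi_{\alpha,\beta}(v)\le\Phi\le\sum_t(\zeta_tr_t-x_t\lambda_t)+8L\alpha .$$
In the final state, $\alpha\le4+\sqrt{\sum_t\zeta_t/L}$ and $L\beta=L+S$. Moreover, $\psi_{\alpha,\beta}(v)\le L\alpha+L\beta\,\mathbb 1[v>\nu]$. Hence
$$\sum_t(x_t-v)\lambda_t-\sum_t\zeta_tr_t+vC\le36L+9\sqrt{L\textstyle\sum_t\zeta_t}+(L+S)\mathbb 1[v>\nu].\tag{9}$$

For an arm in $A$, take $v=u$ and add $u(\sum_tr_t-C)$ to both sides. Then take expectations, using $\mathbb E[\zeta_tr_t]=\mathbb E[x_tr_t]$ and Jensen's inequality.

For an arm outside $A$ we have $\nu\le u\le1/T$, so
$$(u-x_t)(r_t-\lambda_t)\le(x_t-\nu)\lambda_t-x_tr_t+1/T.$$
Sum over $t$, take expectations, and apply (9) with $v=\nu$ and $C\ge0$. ∎

## B DETAILS OF SECTION 3

*Proof of Lemma 3.* Let $Q$ attain the minimum in $\mathcal D$. Set
$$D=\sum_{t\notin Q}d_t,\qquad \tau=\sqrt{D/L},\qquad Q'=Q\cup\{t:d_t>\tau\}.$$
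Then $|Q'|\le|Q|+\sqrt{LD}=\mathcal D$. Write $S=S_1+S_2$, where $S_1$ comes from the weights of rounds in $Q'$. A weight cannot lose more than its initial value, so
$$\mathbb E[S_1]\le\mathbb E\sum_{s\in Q'}\zeta_s/x_s\le\mathcal D.$$

Consider the report of round $s$. If $x'\le x$, no weight is truncated. Otherwise, by $\omega_{s'}\le1/x$ and (7), the weight $\omega_{s'}$ loses at most
$$\omega_{s'}\Big(1-\frac x{x'}\Big)\le\omega_{s'}\ln\frac{x'}x\le\frac{2\omega_{s'}g}{\beta'}\le\frac2{\beta'x_sx_{s'}} .$$
The running value of $S_2$ after this step is at most $L\beta'$. So the step increases $S_2^2$ by at most $2L\beta'$ times the increase of $S_2$. Summing over reports,
$$S_2^2\le4L\sum_{(s,s')\in\Pi}\frac{\zeta_s\zeta_{s'}}{x_sx_{s'}},$$
where
$$\Pi=\{(s,s')\in[T]^2:s\ne s',\ s'\notin Q',\ s'\le s+d_s\le s'+d_{s'}\}.$$
The set $\Pi$ is deterministic, and each summand has mean $1$ by the tower rule.

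We now count $\Pi$. Every pair satisfies either $s<s'\le s+d_s$ or $s'<s\le s'+d_{s'}$, so at most $2D$ pairs have $s\notin Q'$. For each $s\in Q'$ there are at most $\tau+1$ choices of $s'$, because $d_{s'}\le\tau$. Therefore
$$L|\Pi|\le2LD+(\sqrt{LD}+L)\mathcal D\le3(\mathcal D+L)^2 .$$
Jensen's inequality gives $\mathbb E[S_2]\le4(\mathcal D+L)$, which proves the first claim.

For the second claim, note that
$$C\ge\sum_{s:\,s+d_s\le T}\zeta_sr_s/x_s-S.$$
At most $|Q'|+\tau\le2\mathcal D$ rounds have $s+d_s>T$. Taking expectations completes the proof. ∎

## C DETAILS OF SECTION 4

For a given arm, let $h(k)=(G(k)-\varepsilon)_+$, so that $\sum_{k\le T}h(k)=\bar d$. Let $\mathcal E$ be the event that the following hold for all arms, all bidders $c$, and all $t\le T$:
$$\Big|\sum_{s<t}\xi_s(r_s-\mu)\Big|\le\sqrt{Ln_t},\tag{10}$$
$$P_t\le2\sum_{s<t}\xi_s\big(\varepsilon+h(t-s)\big)+L,\qquad P^c_t\le2\sum_{s<t}\xi^c_s\big(\varepsilon+h(t-s)\big)+L,\tag{11}$$
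$$\sum_{s<t}\xi_s^ch(t-s)\le2\sum_{s<t}y_s^ch(t-s)+L,\tag{12}$$
$$P^c_t\le2\sum_{s<t}y_s^c\,\mathbb 1[s+d_s\ge t]+L.\tag{13}$$

We claim that $\mathbb P(\mathcal E)\ge1-1/T$. For (10), apply the Hoeffding–Azuma inequality to the first $n$ pulls assigned to bidders, for each $n\le T$. Each sign fails with probability at most $e^{-L}$.

For the others, let $Y_s\in[0,1]$ be adapted with conditional means $\bar Y_s$. Since $e^Y\le1+2Y$, the process $\exp\sum_s(Y_s-2\bar Y_s)$ is a supermartingale. So $\sum_sY_s\le2\sum_s\bar Y_s+L$ fails with probability at most $e^{-L}$. For (11), we condition on $\mathcal F_{s-1}$ and the learner's draws in round $s$. For (12), we condition on $\mathcal F_{s-1}$. For (13), we condition on $\mathcal F_{s-1}$ and $d_s$.

There are at most $6KTM\le54KT^3$ events, and $e^{-L}=(KT)^{-10}$. A union bound proves the claim.

By (P3), a pull assigned to $c=(\gamma,\kappa)$ has $\kappa\le U_s-\lambda_s\le1$. Hence $F^c_t$ is nondecreasing, and $y^c_s\le\gamma F^c_t$ for all $s\le t$.

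*Proof of Lemma 4.* We also show that test (5) always holds on $\mathcal E$, which is needed for Lemma 5.

A bidder gets a pull only when (4) holds, so $P^c_s\le F_s^c+1$ by induction. Fix $t\le T+1$ and let $\bar F=\sum_c(F^c_t+1)$. Then $P_s\le\bar F$ for all $s\le t$.

On $\mathcal E$, inequality (10) gives $U_s\le\mu+5\sqrt{L/n_s}+\theta\bar F/n_s$ whenever $s<t$ and $n_s\ge1$. Summing over the pulls and using $\sum_{k\le T}1/k\le L$,
$$\sum_{s<t}\xi_s(U_s-\mu)\le1+10\sqrt{Ln_t}+\theta L\bar F.\tag{14}$$
The definition of the allowances gives $\sum_{s<t}\xi_s(U_s-\lambda_s)=a\bar F-aM(6L+1)$. Subtract this from (14) and add $P_t\le\bar F$. Since $a=1+\theta L$, the terms in $\bar F$ cancel, leaving
$$\sum_{s<t}\xi_s(\lambda_s-\mu)+P_t\le10\sqrt{Ln_t}+8aML.\tag{15}$$
For $t\le T$, inequality (10) gives $V_t\ge n_t\mu-\sqrt{Ln_t}-P_t$. Together with (15), this proves (5).

Finally, $R^{\rm bid}=\mathbb E\sum_t\xi_t(\lambda_t-\mu)$. On $\mathcal E$, we bound the sum by (15) if $\theta=1$. If $\theta=0$, we use (14) and $\xi_s\lambda_s\le\xi_sU_s$. Outside $\mathcal E$ the sum is at most $T$, which contributes at most $1$. Jensen's inequality completes the proof. ∎

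*Proof of Lemma 5.* We first show that every bidder $c=(\gamma,\kappa)$ satisfies
$$\mathbb E\sum_t\mathbb 1[b^c_t>0]\,(U_t-\kappa-\lambda_t)_+\le\frac{2a}\gamma\ln\Big(1+\frac1\gamma\Big).\tag{16}$$
Let $I_t=\mathbb 1[b_t^c>0,\ \lambda_t<U_t-\kappa]$, which is $\mathcal F_{t-1}$-measurable. If $I_t=1$, then (P3) gives $\gamma F_t^c=y_t^c\le1$, and
$$\mathbb E\Big[\ln\frac{F^c_{t+1}}{F^c_t}\,\Big|\,\mathcal F_{t-1}\Big]=\gamma F_t^c\ln\Big(1+\frac{U_t-\lambda_t}{aF_t^c}\Big)\ge\frac{\gamma(U_t-\lambda_t)}{2a}.$$
The allowance is nondecreasing and starts above $1$. Just after the last round with $I_t=1$, it is at most $1/\gamma+1$. Hence $\sum_tI_t\ln(F^c_{t+1}/F^c_t)\le\ln(1+1/\gamma)$, and (16) follows.

It remains to find a bidder that always passes test (4) on $\mathcal E$, and to compare $U_t$ with $\mu$. Since $\lambda_t\ge0$, the complement of $\mathcal E$ contributes at most $1$ to $X$.

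*Case $\theta=0$.* Let $\gamma$ be the largest element of $\Gamma$ with $8\gamma\bar d\le1$. Let $\kappa$ be the smallest element with $\kappa\ge4\varepsilon$. They exist because $\bar d\le T$ and $\varepsilon\le1/20$. They satisfy $1/\gamma\le1+16\bar d$ and $\kappa\le8\varepsilon+1/T$.

With $n_t^c=\sum_{s<t}\xi_s^c$, we have $F_t^c\ge6L+\kappa n_t^c$. On $\mathcal E$, inequalities (11) and (12) give
$$P^c_t\le(2\varepsilon n^c_t+3L)+4\gamma\bar dF^c_t\le F_t^c .$$
So $b^c_t>0$ in every round on $\mathcal E$.

If $U_t<1$ then $n_t>L$, and on $\mathcal E$ inequalities (10) and (11) give
$$U_t\ge\mu-2\varepsilon+\frac{2(\sqrt{Ln_t}-H_t)}{n_t},\qquad\text{where } H_t=\sum_{s<t}\xi_sh(t-s)\le\bar d .$$
Thus $(\mu-2\varepsilon-U_t)_+$ vanishes unless $1\le n_t\le\bar d^{\,2}$, in which case it is at most $2H_t/n_t$. If round $s$ is the $k$-th pull assigned to a bidder, then $n_t\ge k$ for all $t>s$. Exchanging the sums over $s$ and $t$,
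$$\sum_t(\mu-2\varepsilon-U_t)_+\le2\bar d\sum_{1\le k\le\bar d^{\,2}}\frac1k=O\big(\bar d\ln(2+\bar d)\big).\tag{17}$$
The claim now follows from (16), (17) and
$$(\mu-10\varepsilon-\lambda_t)_+\le(\mu-2\varepsilon-U_t)_++(U_t-\kappa-\lambda_t)_++1/T .$$

*Case $\theta=1$.* Let $\gamma$ be the largest element of $\Gamma$ with $4\gamma\rho\le1$, so that $1/\gamma\le1+8\rho$. Let $\kappa=\min\Gamma\le1/T$. On $\mathcal E$, inequality (13) gives $P_t^c\le2\gamma\rho F_t^c+L\le F_t^c$, so $b_t^c>0$ in every round.

Since $V_t+P_t\ge\sum_{s<t}\xi_sr_s$, inequality (10) gives $U_t\ge\mu$. Hence $(\mu-\lambda_t)_+\le(U_t-\kappa-\lambda_t)_++1/T$ on $\mathcal E$. Applying (16) with $a=1+L$ and $\rho\le T$ completes the proof. ∎
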